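# Exact Exponents for Regularization with Analytic Smoothing Norms on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an equation of the first kind, $Kf=g$, for a function on a bounded interval $I$ be regularized by minimizing $\|Kf-g\|^2+\alpha\Omega(f)$. We assume that the functions with finite smoothing norm $\Omega$, and those in the range of $K^*$, are essentially the analytic functions on two finitely connected domains $D$ and $G$, symmetric about the real axis. No relation between $K$ and $\Omega$ is assumed. For $\Omega(f)\le1$ and noise level $\delta$, the optimal error is $\delta^{\gamma+o(1)}$, and the condition is $\alpha^{\gamma-1+o(1)}$. Here $\gamma$ is the minimum over $I$ of a harmonic measure on the surface formed by joining $D$ and $G$ crosswise along $I$. The same harmonic measure identifies the solutions that are recovered at each slower power rate. Unless one domain is a level domain of the other, $\gamma$ is smaller than the singular values predict. In that case, even with exact data, the approximations stay bounded as $\alpha\downarrow0$ only if the solution is analytic off a fixed finite set.

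## 1. Introduction

Let $I=[-1,1]$. Our subject is the equation

$$(1)\qquad \int_I K(t,x)f(x)\,dx=g(t),$$

where $K$ is a bounded operator from $L_2(I)$ to a Hilbert space. The desired solution is $f_0$, and the data satisfy $\|g-Kf_0\|\le\delta$. Given a quadratic smoothing norm $\Omega$, the method of Tikhonov [1] solves

$$(2)\qquad P(\alpha):\ \text{Minimize }\ \|Kf-g\|^2+\alpha\Omega(f).$$

The Euler equation is $(K^*K+\alpha B)f=K^*g$, where $B$ is the operator of the form $\Omega$. Its lowest eigenvalue is

$$(3)\qquad \lambda(\alpha)=\inf_{f\ne0}\ \bigl(\|Kf\|^2+\alpha\Omega(f)\bigr)/\|f\|^2 .$$

We call $1/\lambda(\alpha)$ the condition of $P(\alpha)$. If $f_{\alpha,\delta}$ solves (2), and $f_\alpha$ solves it with the exact data $Kf_0$, then

$$(4)\qquad \|f_{\alpha,\delta}-f_0\|\le\delta\,\lambda(\alpha)^{-1/2}+\|f_\alpha-f_0\|.$$

Cullum [2] asked how these two terms depend on $\Omega$. For problems with exponentially decaying singular values, Franklin [3] had found that norms of finite order give only logarithmic accuracy. Cullum therefore introduced

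$$(5)\qquad \Omega_\infty^c(f)=\sum_{j\ge0}c^{2j}\|f^{(j)}\|^2/(2j)!\,.$$

For an operator with Fourier multiplier $e^{-a|\omega|}$, she obtained the error $\delta^\theta$ on the circle and the condition $\alpha^{\theta-1}$ on the line, where

$$(6)\qquad \theta=c/(c+2a).$$

She proposed such estimates as a guide to choosing $\Omega$ from the decay of the singular values, and noted that in practice the interval is finite.

Later theory replaces Fourier analysis by a link condition, which requires $\|Kf\|$ to be comparable to $\|\rho(B^{-1})f\|$ for an increasing function $\rho$. See Natterer [4], Mair [5], Hegland [6], and Mathé [7]. Under such a condition the two decay rates again determine the exponent. A central conclusion of this theory, due to Natterer, is that $\Omega$ may safely be stronger than the smoothness of $f_0$ warrants.

Sharp exponents are also known in analytic continuation, where the data are values of $f$ itself. See Miller [8], Trefethen [9], and Grabovsky and Hovsepyan [10]. The last paper expresses the exponent through assumed decay rates of eigenvalues and eigenfunctions, and evaluates it in special geometries.

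We determine the exponents on an interval without a link condition. It turns out that, for analytic norms and kernels, a link condition can hold only in an exceptional geometry.

In Section 2 we attach a domain $D$ to the norm and a domain $G$ to the operator, and construct from them a harmonic measure $h$. The examples include (5), convolutions with exponentially decaying transforms, the Laplace transform, and the Cauchy kernel.

In Section 3 we show that the minimum of $h$ over any subinterval is the exact exponent of the error there, and we compute the condition.

In Section 4 we drop the assumption $\Omega(f_0)<\infty$ and prove a direct and a converse theorem on the rate of convergence. Outside the exceptional geometry, Natterer's conclusion fails for every solution that is not analytic off a certain finite set.

In Section 5 we return to convolutions. For the translation-invariant form of (5), the exponent tends to $\min\{\theta,(2/\pi)\arcsin\sqrt\theta\}$ as the interval grows.

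The tools come from approximation theory. Lemma 4 is a form of the Hermite–Walsh interpolation argument, and Theorem 2 is modeled on the Bernstein–Walsh theorem; see Walsh [11]. The use of positive varying weights follows Gonchar and López [12]. A two-sheeted surface like ours, with one sheet a punctured sphere, is used for Chebyshev–Padé approximants by Gonchar, Rakhmanov, and Suetin [13]. The divergence in Section 4 is a relative of the Runge phenomenon, which Platte and Driscoll [14] analyzed for Gaussian interpolation. For standard potential theory we refer to Saff and Totik [15].

## 2. Cullum [2]

We first isolate the property shared by the norm (5) and the exponentially decaying kernels of [2]. Scalars are complex, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(I)$.

*Definition 1.* A domain of the Riemann sphere is *admissible* if it contains $I$, is symmetric about the real axis, and has a nonempty complement with finitely many components, none of them a point.

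*Definition 2.* Let $D$ be admissible, and let $\mathcal H$ be a Hilbert space continuously embedded in $L_2(I)$. We say that $\mathcal H$ is *of type $D$* if there are a function $m$, analytic near $I$ and positive on $I$, and admissible domains $D_j\supset D$, such that:

- (a) $f/m$ continues analytically to $D$ for every $f\in\mathcal H$;
- (b) $mF\in\mathcal H$ whenever $F$ is bounded and analytic in some $D_j$;
- (c) the Green function of $D_j$ with pole at $0$ tends to zero uniformly on $D_j\setminus D$ as $j\to\infty$.

A smoothing norm is of type $D$ if it is the squared norm of such a space, which we denote by $\mathcal D$. An operator $K$ is of type $G$ if the range $\mathcal G$ of $K^*$, normed by $\|\psi\|_{\mathcal G}=\min\{\|y\|:K^*y=\psi\}$, is of type $G$. We write $m$ and $\tilde m$ for the respective factors.

The choice $D_j=D$ is allowed. By the closed graph theorem, the maps in (a) and (b) are continuous.

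**LEMMA 1.** *(a) The norm (5), taken over $I$, is of type $\{\operatorname{dist}(z,I)<c/2\}$.*

*(b) Let $\Omega^c_{\mathbb R}(f)$ be the least value of (5), taken over the line, among all extensions of $f$. This norm is of type $\{|\operatorname{Im}z|<c/2\}$.*

*(c) Let $Kf(t)=\int_Ik(t-x)f(x)\,dx$ for $t\in\mathbb R$. Suppose that $a>0$ and that for every $\epsilon>0$,*

$$(7)\qquad C_\epsilon^{-1}e^{-(a+\epsilon)|\omega|}\le|\hat k(\omega)|\le C_\epsilon e^{-(a-\epsilon)|\omega|}.$$

*Then $K$ is of type $\{|\operatorname{Im}z|<a\}$.*

*(d) The Laplace kernel $e^{-t(x+b)}$, with $b>1$ and $0<t<\infty$, is of type $\{\operatorname{Re}z>-b\}$.*

*(e) The kernel $1/(t-x)$, with $t$ in a compact interval $T$ disjoint from $I$, is of type $\overline{\mathbb C}\setminus T$.*

*Proof. Part a.* Put $r=c/2$ and $a_j=f^{(j)}/j!$. By Stirling's formula, (5) is comparable to $\sum(j+1)^{1/2}r^{2j}\|a_j\|^2$. If this sum is finite, Sobolev's inequality gives $\max_I|a_j|=O((j+1)r^{-j})$. Hence $f$ is analytic in the stated domain $D$.

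Conversely, let $f$ be bounded and analytic in $D$. In polar coordinates one sees that the sum over $j\ge1$ is comparable to

$$\int_I\int_{|z-x|<r}|f'(z)|^2(r-|z-x|)^{1/2}\,dA(z)\,dx .$$

Let $d$ be the distance from $z$ to $\partial D$. The points $x$ that contribute for a given $z$ fill a set of length $O(d^{1/2})$, and the weight is at most $d^{1/2}$. The integral is therefore $O(\int_D|f'|^2d\,dA)$. By Hopf's lemma, $d$ is at most a multiple of the Green function of $D$ with pole at $0$. The Riesz formula for $|f|^2$ now bounds the integral by $C\sup|f|^2$. So we may take $m=1$.

*Parts b and c.* The spaces consist of the restrictions to $I$ of functions whose transforms are square-integrable against $\cosh c\omega$ and $|\hat k|^{-2}$, respectively. These functions are analytic in the stated strips. For Definition 2(b), take $m=e^{-z^2}$, let $D_j$ be slightly wider strips, and shift the contour in the Fourier integral.

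*Part d.* By the Paley–Wiener theorem, $\mathcal G$ is the Hardy space of the half-plane. Take $m=1/(z+b+1)$.

*Part e.* Here $\mathcal G$ consists of the Cauchy integrals of functions in $L_2(T)$. Let $m$ be the conformal map of $\overline{\mathbb C}\setminus T$ onto the unit disk that vanishes at $\infty$ and is positive on $I$. A bounded analytic function on this domain that vanishes at $\infty$ is the Cauchy integral of its jump across $T$. Q.E.D.

*Definition 3.* Let $z(\zeta)=(\zeta+\zeta^{-1})/2$, and set

$$\mathcal R=\{|\zeta|\le1:z(\zeta)\in D\}\cup\{|\zeta|\ge1:z(\zeta)\in G\}.$$

Let $H$ be the harmonic function in $\mathcal R$ with boundary values $0$ inside the unit circle and $1$ outside it. Define $h$ on $D$ and $\tilde h$ on $G$ by

$$h(z(\zeta))=H(\zeta)\quad(|\zeta|\le1),\qquad \tilde h(z(\zeta))=1-H(\zeta)\quad(|\zeta|\ge1).$$

For a closed interval $J\subset I$ of positive length, put $h_J=\min_Jh$. Put $\gamma=\min_Ih$ and $\gamma^*=\max_Ih$.

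The domain $\mathcal R$ is a plane model of $D$ and $G$ cut along $I$ and joined crosswise. Since $H(\bar\zeta)=H(\zeta)$, both $h$ and $\tilde h$ are well defined on $I$. We have $0<\gamma\le\gamma^*<1$.

**LEMMA 2.** *There are a number $w>0$ and a probability measure $\mu$ on $I$ whose Green potentials in $D$ and $G$ are $U=wh$ and $V=w\tilde h$. In particular,*

$$(8)\qquad U+V=w\quad\text{on }I.$$

*The potential $L(z)=-\int\ln|z-x|\,d\mu(x)$ is continuous, and the restriction of $h$ to $I$ is analytic.*

*Proof.* Extend $h$ and $\tilde h$ by zero. Their sum is continuous, is subharmonic off $I$, and equals $1$ on $I$. It is therefore at most $1$, and so it is superharmonic near $I$.

Their difference is $H(\zeta)+H(1/\zeta)-1$. This is invariant under $\zeta\to1/\zeta$, so it is a harmonic function of $z$ near $I$.

Thus $h$ and $\tilde h$ are superharmonic near $I$ and have the same Riesz measure, which we write as $\mu/w$. They vanish on $\partial D$ and $\partial G$, so they are its Green potentials. Finally, $L-U$ is harmonic near $I$, and $2h=1+(h-\tilde h)$ on $I$. Q.E.D.

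## 3. Error and Condition

From now on, $\Omega$ is of type $D$ and $K$ is of type $G$. We write $\|\cdot\|_J$ for the norm of $L_2(J)$.

**THEOREM 1.** *For each subinterval $J$, as $\delta\downarrow0$,*

$$(9)\qquad \sup\{\|f\|_J:\ \Omega(f)\le1,\ \|Kf\|\le\delta\}=\delta^{h_J+o(1)}.$$

*On the class $\Omega(f_0)\le1$, the worst error of $P(\delta^2)$ in $L_2(J)$ is $\delta^{h_J+o(1)}$, and no method attains a larger exponent. As $\alpha\downarrow0$,*

$$(10)\qquad 1/\lambda(\alpha)=\alpha^{\gamma-1+o(1)}.$$

*Comments.* The number (6) is the value on the unit circle of the corresponding harmonic measure for the ring $e^{-c/2}<|\zeta|<e^a$. On an interval this ring is replaced by $\mathcal R$, in which the unit circle need not be a level curve.

We write $A_n\preceq B_n$ if $A_n\le C_\epsilon e^{\epsilon n}B_n$ for every $\epsilon>0$. In Lemmas 3 and 4, $\mu$ may be any probability measure on $I$ with a continuous logarithmic potential $L$, and $U$ is its Green potential in $D$. The letter $p$ denotes a polynomial of degree at most $n$. Uniformly in $p$,

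$$(11)\qquad |p|_n:=\sup_{\mathbb C}|p|e^{nL}=\max_I|p|e^{nL}\preceq\|pe^{nL}\|.$$

The equality is the maximum principle off $I$. For the inequality, divide $I$ into intervals $J$ on which $L$ varies by less than $\epsilon$, and use $\max_J|p|\le C_J(n+1)\|p\|_J$.

**LEMMA 3.** *For even $n$ there are functions $W_n$, analytic in $D$ and positive on $I$, such that*

$$(12)\qquad \ln|W_n|=n(L-U)+o(n)\quad\text{uniformly in }D\setminus\{\infty\}.$$

*For every compact $S\subset D$, uniformly in $p$,*

$$(13)\qquad \|mW_np\|_{\mathcal D}\preceq\sup_{z\notin S}|p|e^{nL}.$$

*Proof.* Let $U_j$ be the Green potential of $\mu$ in $D_j$. By Harnack's inequality and Definition 2(c), $U_j\to0$ uniformly off $D$. The maximum principle then gives $U_j\to U$ uniformly.

Fix $j$ and a finite point $z_j\notin D_j$. The function $(n/2)(L-U_j+\ln|z-z_j|)$ is harmonic in $D_j$. The harmonic measures of all but one of the boundary components have a nonsingular period matrix (Ahlfors [16, Chapter 6]). By adding a combination of them, with coefficients bounded independently of $n$, we make all conjugate periods multiples of $2\pi$. The result is $\ln|E|$ for a zero-free analytic function $E$.

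Put $X=E\cdot(z-z_j)^{-n/2}$ and $W_n(z)=X(z)\overline{X(\bar z)}$. Then $W_n>0$ on $I$, and $\ln|W_n|$ differs from $n(L-U_j)$ by at most a constant $C_j$. By Definition 2(b) and the maximum principle,

$$\|mW_np\|_{\mathcal D}\le C_j'\sup_{D_j\setminus S}|W_np|\le C_j''\sup_{z\notin S}|p|e^{nL}.$$

Now let $j$ tend to infinity sufficiently slowly with $n$. Q.E.D.

A *contour* will mean a finite union $\Gamma$ of disjoint analytic Jordan curves in $\mathbb C$ that bounds a domain $N$ with $I\subset N$ and $\overline N\subset D$. Small ellipses with foci $\pm1$ are contours. So are the level sets $\{U=t\}$, for all but countably many $t\in(0,\min_IU)$.

**LEMMA 4.** *Fix a contour $\Gamma$. Let $F$ be analytic on $\overline N$, and put $M_n=\max_\Gamma|F|e^{nU}$. For even $n$ there is a polynomial $p$ such that*

$$(14)\qquad \|mW_np\|_{\mathcal D}\preceq M_n,\qquad |F-W_np|\preceq M_ne^{-nU}.$$

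*The second bound holds on compact subsets of $N$. Both are uniform in $F$.*

*Proof.* Let $q_n$ be the monic polynomial of degree $n$ with zeros at equally spaced quantiles of $\mu$. Then $n^{-1}\ln|q_n|\to-L$ locally uniformly off $I$. The principle of descent and the continuity of $L$ give $|q_n|_n\preceq1$.

By (12), the function $\Phi=F/(W_nq_n)$ satisfies $|\Phi|\preceq M_n$ on $\Gamma$. Its only poles in $N$ are at the zeros of $q_n$. Let $\mathcal C$ be its Cauchy integral over $\Gamma=\partial N$.

The function equal to $\Phi-\mathcal C$ in $N$ and to $-\mathcal C$ outside has no jump on $\Gamma$ and is finite at $\infty$. It therefore equals $p/q_n$ with $\deg p\le n$. In $N$ we have $F-W_np=W_nq_n\mathcal C$, which gives the second bound. Outside a compact neighborhood $S\subset D$ of $\overline N$, we have $|p|e^{nL}\le|q_n|_n|\mathcal C|\preceq M_n$. The first bound follows from (13). Q.E.D.

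Apply Lemma 4 to $\mathcal G$, taking a small ellipse for $\Gamma$ and the Green equilibrium measure of $I$ in $G$ for $\mu$. The potential is then constant on $I$ and smaller on $\Gamma$. So there are $C,\eta>0$ with the following property. For every entire function $P$ and every even $n$, some $\psi\in\mathcal G$ satisfies

$$(15)\qquad \|\psi\|_{\mathcal G}\le Ce^{Cn}\max_\Gamma|P|,\qquad\|P-\psi\|\le Ce^{-\eta n}\max_\Gamma|P|.$$

Thus $\mathcal G$, and likewise $\mathcal D$, is dense in $L_2(I)$. Both embeddings are compact by Montel's theorem. Hence there are orthonormal bases $\varphi_k$ of $\mathcal D$ and $\psi_k$ of $\mathcal G$, and numbers $s_1\ge s_2\ge\dots>0$, such that $\langle\varphi_j,\psi_k\rangle=s_k\delta_{jk}$. For $f\in L_2(I)$, put $\beta_k(f)=\langle f,\psi_k\rangle/s_k$. If $f\in\mathcal D$, these are its coordinates in the basis $\varphi_k$. Since $\|Kf\|$ is the norm of $f$ as a functional on $\mathcal G$,

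$$(16)\qquad \|Kf\|^2=\sum s_k^2|\beta_k(f)|^2,\qquad f_\alpha=\sum\frac{s_k^2}{s_k^2+\alpha}\,\beta_k(f_0)\,\varphi_k .$$

We now return to the measure of Lemma 2. Let $\tilde W_n$ be the weights for $\mathcal G$, and put $\varphi^p=mW_np$ and $\psi^p=\tilde m\tilde W_np$. Because one measure serves both domains, (8) and (11)–(13) give

$$(17)\qquad \|\varphi^p\|_{\mathcal D}+\|\psi^p\|_{\mathcal G}\preceq|p|_n,\qquad e^{-nw}|p|_n^2\preceq\langle\varphi^p,\psi^p\rangle .$$

They also give $|\psi^p|\preceq|p|_ne^{-nV}$ on $I$. Let $\kappa_n(f)$ be the supremum of $|\langle f,\psi^p\rangle|/\|\psi^p\|_{\mathcal G}$ over $p\ne0$. Then $\kappa_n(f)\le\|Kf\|$.

**LEMMA 5.** *For even $n$, uniformly for $f\in\mathcal D$ and on compact subsets of $D$,*

$$|f/m|\preceq e^{-nU}\bigl(\|f\|_{\mathcal D}+e^{nw}\kappa_n(f)\bigr).$$

*Proof.* Apply Lemma 4 to $F=f/m$ and $\Gamma=\{U=t\}$. Then $M_n\le C_te^{nt}\|f\|_{\mathcal D}$. By (17), (14), and (8),

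$$e^{-nw}|p|_n^2\preceq|\langle f,\psi^p\rangle|+|\langle f-\varphi^p,\psi^p\rangle|\preceq\bigl(\kappa_n(f)+e^{-nw}M_n\bigr)|p|_n .$$

So $|p|_n\preceq M_n+e^{nw}\kappa_n(f)$. By (12) and (14), $|F|\preceq(M_n+|p|_n)e^{-nU}$. Since $t$ can be arbitrarily small, the lemma follows. Q.E.D.

The next lemma shows that expansions in the $\varphi_k$ behave like power series.

**LEMMA 6.** *(a) $s_k=e^{-kw+o(k)}$.*

*(b) On compact subsets of $D$ and $G$, respectively, $|\varphi_k/m|\preceq e^{-kU}$ and $|\psi_k/\tilde m|\preceq e^{-kV}$.*

*(c) For each contour $\Gamma$, uniformly for $F$ analytic on $\overline N$, we have $|\beta_k(mF)|\preceq\max_\Gamma|F|e^{kU}$.*

*(d) Consider a sequence of indices $k\to\infty$ and functions $f$, analytic in a fixed neighborhood of $I$, with $|f|\preceq|\beta_k(f)|e^{-kU}$ there. Then for each $J$,*

$$\|f\|_J=|\beta_k(f)|\,e^{-kwh_J+o(k)}.$$

*In particular, $\|\varphi_k\|_J=e^{-kwh_J+o(k)}$ and $\|\psi_k\|=e^{-kw(1-\gamma^*)+o(k)}$.*

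*Proof. Part a.* By (17), $e^{-nw}\|\varphi^p\|_{\mathcal D}\preceq\|K\varphi^p\|$ on a space of dimension $n+1$. Hence $e^{-nw}\preceq s_{n+1}$.

The equation $\kappa_n(f)=0$ defines a subspace of $\mathcal D$ of codimension at most $n+1$. By Lemma 5, its unit vectors satisfy $|f|\preceq e^{-nU}$ on $I$. Given a unit vector $\psi\in\mathcal G$, Lemma 4 with the contour $\{V=t\}$ provides $p$ with $|\psi-\psi^p|\preceq e^{nt}e^{-nV}$ on $I$. Then

$$|\langle f,\psi\rangle|=|\langle f,\psi-\psi^p\rangle|\preceq e^{nt-nw}.$$

As $t$ can be arbitrarily small, $s_{n+2}\preceq e^{-nw}$.

*Part b.* Apply Lemma 5 to $\varphi_k$, with $|n-k|\le1$. The roles of $\mathcal D$ and $\mathcal G$ are symmetric, so the bound for $\psi_k$ follows in the same way.

*Part c.* Take $p$ from Lemma 4, with $|n-k|\le1$. By (14), parts (a) and (b), and (8),

$$|\beta_k(mF)|\le\|\varphi^p\|_{\mathcal D}+s_k^{-1}|\langle mF-\varphi^p,\psi_k\rangle|\preceq M_n .$$

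*Part d.* The upper bound is immediate. For the lower bound, normalize so that $\beta_k(f)=1$. Given $\epsilon>0$, choose an interval $J'\subset J$ on which $U\le wh_J+\epsilon$. It suffices to show that $\|fe^{kU}\|_{J'}\le e^{-\epsilon k}$ cannot hold infinitely often.

Suppose it does. The function $\ln|f|+kU$ is subharmonic in the ring between $I$ and a small ellipse with foci $\pm1$, and it is at most $o(k)$ there. On a subset of $J'$ of at least half its measure, it is at most $-\epsilon k+O(1)$.

Let $\Gamma$ be an intermediate ellipse. Harmonic measure seen from $\Gamma$ dominates a multiple of Lebesgue measure on $I$, as the map $z(\zeta)$ shows. Hence $\max_\Gamma|f|e^{kU}\le e^{-\epsilon'k}$ for some $\epsilon'>0$. This contradicts (c).

For the last assertions, take $f=\varphi_k$, and then exchange $\mathcal D$ and $\mathcal G$. Q.E.D.

*Proof of Theorem 1.* Lemma 5 with $nw=\ln(1/\delta)+O(1)$ gives the upper bound in (9). For the lower bound take $f=\varphi_k$, where $k$ is the first index with $s_k\le\delta$, and use Lemma 6.

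Let $\Omega(f_0)\le1$ and $\alpha=\delta^2$. The minimum in (2) is at most $2\delta^2$, so $(f_{\alpha,\delta}-f_0)/3$ satisfies the constraints in (9). Conversely, if $f$ satisfies these constraints, both $f$ and $-f$ are consistent with the data $g=0$. Every method then has an error of at least $\|f\|_J$ for one of them.

Finally, let $E$ be the supremum in (9) for $J=I$. Then $\delta^2/E^2\le\lambda(\delta^2)\le2\delta^2/E^2$, which gives (10). Q.E.D.

## 4. General Solutions

One rarely knows that $\Omega(f_0)$ is finite. We therefore let $f_0$ be any function in $L_2(I)$, and put $D(t)=\{z\in D:h(z)>t\}$.

**THEOREM 2.** *For $0\le t\le\gamma$, consider the following statements.*

*(A) For every $\epsilon>0$, $\|f_\alpha-f_0\|=O(\alpha^{(\gamma-t)/2-\epsilon})$ as $\alpha\downarrow0$.*

*(B) The function $f_0/m$ agrees almost everywhere on $I\cap D(t)$ with a function analytic in $D(t)$.*

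*If $t<\gamma$, they are equivalent. If $t=\gamma$, then (A) implies (B).*

*For $0<t<\gamma$, consider the class of solutions with $f_0/m$ analytic and bounded by $1$ in $D(t)$. On this class the choice $\alpha=\delta^{2/(1-t)}$ has worst error $\delta^{(\gamma-t)/(1-t)+o(1)}$, and no method attains a larger exponent.*

*Proof.* Write $\beta_k=\beta_k(f_0)$ and $\tau=\limsup(\ln|\beta_k|)/(kw)$. By Lemma 6, $\tau\le\gamma^*<1$. We will use the estimate

$$(18)\qquad \sum_k\min(1,\alpha/s_k^2)\,e^{-kw\sigma+o(k)}=O(\alpha^{\sigma/2-\epsilon}),\qquad0<\sigma<2.$$

It follows on bounding the minimum by $(\alpha/s_k^2)^{\sigma/2-\epsilon}$.

*Part a. The Direct Theorem.* Assume (B) with $t<\gamma$. Lemma 6(c), applied to the contours $\{h=t'\}$ with $t'\downarrow t$, gives $\tau\le t$. Then $\sum\beta_k\varphi_k$ converges in $L_2(I)$. Its sum is $f_0$, because $\mathcal G$ is dense. Now (16) and (18) give (A).

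This bound is uniform on the class in the last assertion. The stated error then follows from (4) and (10). For the lower bound, note that $\pm e^{kw(t-\epsilon)}\varphi_k$ belong to the class when $k$ is large. Take the first such $k$ with $e^{kw(t-\epsilon)}s_k\le\delta$, and argue as in Theorem 1.

*Part b. The Converse.* Assume (A), and suppose that $\tau>t$. Choose indices $n\to\infty$ with $|\beta_n|=e^{nw\tau+o(n)}$. Put $\alpha=s_n^2$ and $f=f_\alpha-f_{2\alpha}$. By (16),

$$\beta_n(f)=\beta_n/6,\qquad|\beta_k(f)|\le|\beta_k|\min(s_k/s_n,\,s_n/s_k)^2 .$$

Since $|\tau-h|<1$, Lemma 6(a) and (b) give, near $I$,

$$|f|\le\sum_ke^{kw(\tau-h)-2w|k-n|+o(k+n)}\preceq e^{nw(\tau-h)}.$$

So Lemma 6(d) applies, and $\|f_\alpha-f_{2\alpha}\|=\alpha^{(\gamma-\tau)/2+o(1)}$. This contradicts (A).

Hence $\tau\le t$. The series $F=\sum\beta_k\varphi_k/m$ therefore converges locally uniformly in $D(t)$, and $f_\alpha/m\to F$ in the same sense. If $t<\gamma$, then $mF=f_0$ as in Part a.

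*Part c. The Case $t=\gamma$.* We must still identify $mF$ with $f_0$. By (A), $\|f_\alpha-f_0\|$ grows more slowly than any power of $1/\alpha$. By (16) and (18), $\|K(f_\alpha-f_0)\|=O(\alpha^{(1-\gamma)/3})$.

Use (15) with $n$ close to a sufficiently small multiple of $\ln(1/\alpha)$. We obtain $\nu>0$ such that, for all entire $P$,

$$|\langle f_\alpha-f_0,P\rangle|\le\|K(f_\alpha-f_0)\|\,\|\psi\|_{\mathcal G}+\|f_\alpha-f_0\|\,\|P-\psi\|\le C\alpha^\nu\max_\Gamma|P| .$$

Let $\chi$ be continuous, with compact support in $(-1,1)\cap D(\gamma)$. Let $P_\alpha$ be its convolution with the Gaussian $\alpha^{\epsilon x^2}$, normalized to have integral $1$. Then $\max_\Gamma|P_\alpha|=O(\alpha^{-C\epsilon})$. For a small fixed $\epsilon$, it follows that $\langle f_\alpha-f_0,P_\alpha\rangle\to0$.

On the other hand, $P_\alpha\to\chi$ uniformly on $I$. Outside any neighborhood of the support of $\chi$, it is bounded on $I$ by a positive power of $\alpha$. Hence the same inner product tends to $\langle mF-f_0,\chi\rangle$. Since $\chi$ is arbitrary, (B) holds. Q.E.D.

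We next compare $\gamma$ with the value suggested by the singular values. Let $v_D$ be harmonic in $D\setminus I$, equal to $1$ on $I$ and to $0$ on $\partial D$. The Green equilibrium measure $\mu_D$ of $I$ has support $I$ and potential $w_Dv_D$, where $w_D$ is the least Green energy of a probability measure on $I$. Define $v_G$ and $w_G$ in the same way.

The singular values of the embedding $\mathcal D\to L_2(I)$ are $e^{-kw_D+o(k)}$, and those of $K$ are $e^{-kw_G+o(k)}$. This is Lemma 6(a) for two equal spaces. Such asymptotics are classical; see Widom [17] and Fisher and Micchelli [18]. The analogue of (6) is thus $w_D/(w_D+w_G)$.

*Definition 4.* The domains are *concentric* if $D=\{v_G>r\}$ or $G=\{v_D>r\}$ for some $r\in[0,1)$.

**THEOREM 3.** *The following are equivalent:*

- *(a) $h$ is constant on $I$;*
- *(b) $D$ and $G$ are concentric;*
- *(c) $\gamma=w_D/(w_D+w_G)$;*
- *(d) $f_\alpha\to f_0$ in $L_2(I)$ as $\alpha\downarrow0$, for every $f_0$ analytic on $I$.*

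*If they fail, then $\gamma<w_D/(w_D+w_G)$, the set $Z=\{x\in I:h(x)=\gamma\}$ is finite, and the following hold.*

- *(e) If $f_0$ does not agree almost everywhere with a function analytic on $I\setminus Z$, then there is $\epsilon>0$ such that $\|f_\alpha\|\ge\alpha^{-\epsilon}$ along a sequence $\alpha\downarrow0$.*
- *(f) There is $f_0\in C^\infty(I)$ such that, for every subinterval $J$,*

$$\|f_\alpha-f_0\|_J=\alpha^{-(\gamma^*-h_J)/2+o(1)}\to\infty\quad\text{as }\alpha\downarrow0 .$$

*Proof. Part a. Geometry.* Suppose that $D=\{v_G>r\}$. The functions

$$(19)\qquad h=(v_G-r)/(2-r),\qquad\tilde h=v_G/(2-r)$$

join, by Schwarz reflection, to a harmonic function on $\mathcal R$ with the required boundary values. The case $G=\{v_D>r\}$ is symmetric. So (b) implies (a).

Conversely, assume (a), and let $N$ be the component of $D\cap G$ that contains $I$. The function $U-V$ is harmonic in $N$, even in $\operatorname{Im}z$, and constant on $I$. Its gradient thus vanishes on $I$, and it equals a constant $b$ throughout $N$. By symmetry we may suppose that $b\ge0$.

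At each point of $\partial N$ one of $U,V$ vanishes, and $U=V+b$. Hence $V=0$ on $\partial N$, and $N=G$. The set $\{U>b\}$ is connected, because each of its components meets $I$. It contains $G$ and misses $\partial G$, so it equals $G$. Since $U$ is a multiple of $v_D$, (b) follows.

*Part b. The Exponent.* By Fubini's theorem and the minimality of the equilibrium energies,

$$w\gamma\le\int U\,d\mu_D=w_D,\qquad w=\int U\,d\mu+\int V\,d\mu\ge w_D+w_G .$$

The first inequality is strict unless $h$ is constant on $I$. If $h$ is constant there, then $U=w_D$ and $V=w_G$ on $I$. This proves that (a) and (c) are equivalent, and gives the strict inequality when they fail.

*Part c. Convergence.* If (a) holds, the sets $D(t)$ shrink to $I$ as $t\uparrow\gamma$. Theorem 2 then gives (d).

If (a) fails, $Z$ is finite by Lemma 2, and (e) follows from the case $t=\gamma$ of Theorem 2. Moreover, $D(\gamma)$ contains a disk centered on $I$. If $z_0$ is a nonreal point of this disk, then $f_0=1/(x-z_0)$ violates (B). So (d) fails.

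*Part d. Proof of (f).* The function $\psi_k/\|\psi_k\|$ is bounded by $e^{Ck}$ on a fixed ellipse. On a smaller ellipse it is therefore within $O(1)$ of a polynomial of degree $O(k)$. By the inequalities of Markov and Nikolskii, its $j$th derivative is $O(k^{2j+1})$ on $I$. Hence

$$f_0=\sum\xi_ke^{-\sqrt k}\,\psi_k/\|\psi_k\|$$

belongs to $C^\infty(I)$ whenever $|\xi_k|\le1$.

Let the $\xi_k$ be independent and uniform on $[-1,1]$. Given the other variables, the event $|\langle f_0,\psi_k\rangle|\le k^{-2}e^{-\sqrt k}\|\psi_k\|$ has probability at most $k^{-2}$. By the Borel–Cantelli lemma and Lemma 6, almost surely $|\beta_k(f_0)|=e^{kw\gamma^*+o(k)}$.

Fix such an $f_0$, and let $n$ be the last index with $s_n^2\ge\alpha$. Then $|\beta_n(f_\alpha)|\ge|\beta_n(f_0)|/2$. Since $0\le\gamma^*-h<1$ in $D$, we have near $I$

$$|f_\alpha|\le\sum_k\min(1,s_k^2/\alpha)\,e^{kw(\gamma^*-h)+o(k)}\preceq e^{nw(\gamma^*-h)} .$$

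Lemma 6(d) gives $\|f_\alpha\|_J=e^{nw(\gamma^*-h_J)+o(n)}$. Finally, $h_J<\gamma^*$, because $h$ is analytic and not constant on $I$. Q.E.D.

*Comments.* Suppose that a link condition holds. Splitting $f$ at the $k$th eigenfunction of $B$ then gives $\|f\|\preceq e^{kw_G}\|Kf\|+e^{-kw_D}\Omega(f)^{1/2}$, and hence $\gamma\ge w_D/(w_D+w_G)$. By Theorem 3, a link condition is possible only for concentric domains.

The data in (f) are exact, and the divergence occurs along every sequence $\alpha\downarrow0$. No rule for letting $\alpha$ tend to zero removes it.

## 5. Convolution Equations

For the operators of Lemma 1(c), $G$ is a strip, and we can compare the results directly with (6).

**THEOREM 4.** *Let $K$ be a convolution satisfying (7), with data on the line.*

*(a) Suppose that a norm of type $D$ gives $f_\alpha\to f_0$ for every $f_0$ analytic on $I$. Then $\gamma\le1/2$. The norm $\Omega_\infty^c$ has this convergence property for no $c>0$, and $\Omega_{\mathbb R}^c$ has it exactly when $c=2a$.*

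*(b) Use the norm $\Omega_{\mathbb R}^c$ on the interval $[0,\ell]$, and define $\theta$ by (6). As $\ell\to\infty$, the value of $h$ tends to $\theta$ at the midpoint and to $(2/\pi)\arcsin\sqrt\theta$ at the endpoints. Moreover,*

$$(20)\qquad \gamma\to\min\{\theta,\tfrac2\pi\arcsin\sqrt\theta\},\qquad\gamma^*\to\max\{\theta,\tfrac2\pi\arcsin\sqrt\theta\}.$$

*Proof. Part a.* By Theorem 3, the convergence property holds exactly when the domains are concentric. The edges of the strip $G$ are tangent at $\infty$, whereas the branches of a level curve of a harmonic function meet at positive angles. So $G$ is not of the form $\{v_D>r\}$ with $r>0$.

Thus $D=\{v_G>r\}$, and (19) gives $\gamma=(1-r)/(2-r)\le1/2$. For $r>0$, this domain is bounded and has an analytic boundary. It is then neither of the domains in Lemma 1(a) and (b). For $r=0$ it is $G$.

*Part b.* Rescale so that $c/2=\theta\pi$ and $a=(1-\theta)\pi$. Regard $H$ as a function on the two strips joined crosswise along $[0,\ell]$. These functions lie between $0$ and $1$ and reflect across the edges of the strips, so they form a normal family. Each limit is a bounded harmonic function with the same boundary values, and the Phragmén–Lindelöf principle determines it uniquely.

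By symmetry, it suffices to consider points $x_\ell\in[0,\ell/2]$ that tend either to infinity or to a finite limit. In the first case we translate $x_\ell$ to $0$. The limit is the linear function on $-a<\operatorname{Im}z<c/2$, and $h(x_\ell)\to\theta$.

In the second case the limiting strips are joined along $[0,\infty)$, with $\sqrt z$ as a local coordinate at $0$. Half of this surface is

$$Q=\{-a<\operatorname{Im}z<c/2\}\setminus(-\infty,0].$$

The limit $H_\infty$ equals $0$ on the upper edge of $Q$ and $1$ on the lower edge. Its normal derivative vanishes on both banks of the slit. The Schwarz–Christoffel map

$$z=\theta\ln\frac u\theta+(1-\theta)\ln\frac{1-u}{1-\theta}$$

takes $\operatorname{Im}u>0$ onto $Q$. It sends $(-\infty,0)$, $(0,1)$, and $(1,\infty)$ to the upper edge, the slit, and the lower edge. Hence $H_\infty=(2/\pi)\operatorname{Re}\arcsin\sqrt u$, that is, $\cos\pi H_\infty=|1-u|-|u|$.

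For $z>0$, the triangle with vertices $0,1,u$ has angles $(1-\theta)\sigma$ at $0$ and $\theta\sigma$ at $1$, where $\sigma$ runs from $0$ to $\pi$. The law of sines gives

$$\cos\pi H_\infty=\frac{\sin((1-2\theta)\sigma/2)}{\sin(\sigma/2)} .$$

This is monotone in $\sigma$, because $y\cot y$ decreases. Its limits are $1-2\theta$ and $\cos\pi\theta$. So $H_\infty$ passes monotonically from $(2/\pi)\arcsin\sqrt\theta$ to $\theta$ along $[0,\infty)$, and (20) follows. Q.E.D.

*Comments.* The limit of $\gamma$ in (20) is less than $\theta$ exactly when $c>2a$, that is, when the growth of the norm exceeds the decay of $K^*K$. For $c=6a$, Fourier analysis gives $3/4$, while the exponent on a long interval tends to $2/3$.

For a positive definite operator $A$, Cullum [2, Theorem 13] proposed solving $(A+\alpha B)f=g$ directly. We can also find the exponent of this family.

**THEOREM 5.** *Let $A=K^*K$, with $K$ of type $G$, and let $\Omega$ be of type $D$. Suppose that $\Omega(f_0)\le1$ and $\|g-Af_0\|\le\delta$. The worst $L_2(I)$ error of $(A+\alpha B)^{-1}g$, minimized over $\alpha$, is $\delta^{\gamma/(2-\gamma)+o(1)}$.*

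*Proof.* With exact data the solution is $f_\alpha$. Its worst error is $\alpha^{\gamma/2+o(1)}$. The upper bound is in Theorem 1, and the lower bound follows by taking $f_0=\varphi_k$ for the first $k$ with $s_k^2\le\alpha$. Taking $f_0=\varphi_1$ shows that $\alpha$ must tend to zero.

The worst effect of the noise is $\delta/\lambda(\alpha)=\delta\alpha^{\gamma-1+o(1)}$. The worst total error lies between the larger of these two quantities and their sum. They balance at $\alpha=\delta^{2/(2-\gamma)}$. Q.E.D.

Theorem 5 covers a convolution on the square $I\times I$ whose transform is positive and satisfies (7) with $2a$ in place of $a$. One takes for $K$ the convolution whose transform is the square root.

## 6. Summary

For norms and operators of analytic type on an interval, one harmonic measure determines the error, the condition, and the solutions recovered at each slower power rate. The decay of the singular values gives the correct exponent only when the two domains are concentric. This is also the only case in which every analytic solution is recovered.

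These results give a rule for choosing $\Omega$. If $f_0$ is known to lie in a ball of a space of type $D$, the norm of that space attains the best exponent. If $f_0$ is known only to be analytic on $I$, the domain of the norm should be concentric with that of the kernel. For a convolution satisfying (7), one such norm is the area integral of $|f|^2$ over $\{v_G>r\}$, with $0<r<1$.

We have determined exponents only; the factors hidden in the $o(1)$ terms are not evaluated. The results do not cover entire kernels such as the heat kernel, norms on spaces of entire functions, or problems in several variables. For a convolution as in (7) observed only on $I$, we have treated the family of Theorem 5 but not the family (2).
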